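# A NEARLY TIGHT LOWER BOUND FOR DETERMINISTIC PROJECTION METHODS IN RELATIVE SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any norm on $\mathbf R^n$ can be minimized over an affine subspace, within a fixed relative error, by about $\sqrt n$ projections in the metric of John's ellipsoid. For the $\ell_1$ and $\ell_\infty$ norms, changing the metric between projections reduces this number to about $n^{1/3}$. We show that this speedup does not extend to all norms. We construct a sign-invariant polyhedral norm for which every deterministic method that accesses the subspace only through projections, in arbitrary and adaptively chosen Euclidean metrics, needs $n^{1/2-o(1)}/(1+\delta)$ of them to reach relative error $\delta$. Together with known algorithms, this determines the deterministic complexity of the problem in this model, up to a factor $n^{o(1)}$, for all $\delta$ between an inverse polynomial in $n$ and $\sqrt n$.

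**Key words.** convex optimization, relative scale, oracle complexity, Löwner–John ellipsoids, reweighted least squares

**AMS subject classifications.** 52A21, 65K05, 68Q17, 90C25, 90C60

## 1. Introduction

The relative-scale methods of Nesterov [11, 12] and Richtárik [16] minimize a sublinear function over an affine subspace in two phases. The first finds an ellipsoid that rounds the subdifferential at the origin within a factor $\rho$. The second runs a gradient scheme in the metric of this ellipsoid and touches the subspace only by projecting onto it. The best scheme of [16] needs $O(\rho(1/\delta+\ln\ln\rho))$ projections for relative error $\delta$. For a norm on $\mathbf R^n$, John's theorem [7] provides $\rho\le\sqrt n$.

John's bound is sharp, but this does not show that the factor $\sqrt n$ belongs to the optimization problem. A method could replace its ellipsoid after every step, and for important norms this pays off. Christiano et al. [3] introduced a reweighting scheme for maximum flow, and Chin et al. [2] carried it over to regression. Ene and Vladu [5] gave simple deterministic methods that minimize the $\ell_1$ and $\ell_\infty$ norms to fixed relative accuracy with $\tilde O(n^{1/3})$ weighted projections. The exponent $1/3$ has also been obtained in terms of the rank, for $\ell_\infty$ regression [6] and for maxima of Euclidean norms [9]. It is therefore natural to ask whether every norm can be minimized polynomially faster than John's ellipsoid allows.

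**Contribution.** We answer this question in the negative for deterministic projection methods. In every dimension $n\ge3$ there is a norm, fully known to the method, for which relative error $\delta$ requires

$$\frac{\sqrt n}{1+\delta}\,\exp\!\big(-O((\ln n)^{2/3}\ln\ln n)\big)$$

projections. The method may use a new dense metric for each projection and unlimited computation in between. Thus, at fixed accuracy, the single rounding of [11, 12, 16] is optimal in this class up to a factor $n^{o(1)}$. The bound is also nearly tight for polynomially large approximation factors, and it applies even if only the optimal value is requested.

We know of no published lower bound of this kind for freely chosen metrics. The closest results concern matrix–vector oracles [4, 8] and zero-respecting proximal point methods [1].

We use a resisting oracle in the sense of Nemirovski and Yudin [10]. It answers each of about $N$ queries by giving up one block of coordinates. In the end two certificates remain possible: a point of small norm, which has a flat piece in each block, and a dual vector, which has a spike in each block. If such vectors can meet in all $N$ blocks, each block must have size about $N^2$, and the argument yields only $N\approx n^{1/3}$. To do better, we offer about $N$ alternative blocks at each step and choose among them so that any two certificates meet only $N^{o(1)}$ times. Dimension $N^{2+o(1)}$ then suffices. The selection rule draws on the use of hashing to locate the first difference of two strings [14] and on tree codes [17].

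**Contents.** Section 2 fixes the model and states the results. Section 3 shows how to answer one query. The norm is built in Section 4, and the lower bound is proved in Section 5. Section 6 compares the bounds.

**Notation.** We write $[k]=\{1,\dots,k\}$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_G=\langle Gx,x\rangle^{1/2}$. The coordinates of $x$ are $x^{(i)}$. For a set $F$ of coordinates, $\mathbf R^F$ is the corresponding coordinate subspace and $x_F$ is the restriction of $x$ to it. The symbol $\tilde O$ hides logarithmic factors.

## 2. Projection methods

We study the problem

$$(P)\qquad \boxed{\varphi^*(\mathcal L)\stackrel{\rm def}{=}\min_{x\in\mathcal L}\varphi(x),}$$

where $\varphi$ is a norm on $\mathbf R^n$ and $\mathcal L$ is an affine subspace with $0\notin\mathcal L$. A point $x\in\mathcal L$ is a *$\delta$-approximate solution* if $\varphi(x)\le(1+\delta)\varphi^*(\mathcal L)$.

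**Definition 1.** A *projection method* is a deterministic procedure that is given $\varphi$ and $\delta$ and learns about $\mathcal L$ only through queries. A query is a pair $(G,z)$, with $G$ symmetric positive definite and $z\in\mathbf R^n$. The answer is the exact point

$$\operatorname{proj}^G_{\mathcal L}(z)=\arg\min_{x\in\mathcal L}\|x-z\|_G .$$

Each query, and the output, may be an arbitrary function of the earlier answers.

In other words, one query minimizes any strictly convex quadratic over $\mathcal L$. Projected gradient steps, reweighted least squares steps and Newton steps for a barrier are all of this form.

### 2.1. Statement of the results

Our norms have the form

$$\varphi(x)=\max_{A\in\mathcal A}\sum_{i\in A}|x^{(i)}|, \tag{2.1}$$

where $\mathcal A$ is a family of sets of coordinates containing all singletons. They belong to the sign-invariant class treated in [11] and [16, Section 7.3].

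**Theorem 2.** *There is an absolute constant $c_0$ such that for every $n\ge3$ some norm of the form (2.1) on $\mathbf R^n$ has the following property. Let $\delta>0$, and consider a projection method that always makes fewer than*

$$\frac{\sqrt n}{1+\delta}\,\exp\!\big(-c_0(\ln n)^{2/3}\ln\ln n\big) \tag{2.2}$$

*queries. Then there are affine subspaces $\mathcal L_1,\mathcal L_2$, not containing the origin, on which the method receives identical answers and for which*

$$\varphi^*(\mathcal L_2)>(1+\delta)\,\varphi^*(\mathcal L_1).$$

*In particular, its output is not a $\delta$-approximate solution for both.*

Let $\mathcal N(n,\delta)$ be the least $T$ such that every norm on $\mathbf R^n$ admits a projection method that always finds a $\delta$-approximate solution within $T$ queries.

**Corollary 3.** *Fix $K>0$. Uniformly for $n^{-K}\le\delta\le\sqrt n$,*

$$\mathcal N(n,\delta)=\frac{n^{1/2+o(1)}}{1+\delta}.$$

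### 2.2. Upper bounds

The corollary combines Theorem 2 with the following consequences of published algorithms.

**Proposition 4.** *For $n\ge3$ and all $\delta>0$ we have $\mathcal N(n,\delta)=O((1+\sqrt n/\delta)\ln n)$, and one metric suffices for this bound. For $\delta\le1$ we also have $\mathcal N(n,\delta)=O(\sqrt n\ln(n/\delta))$.*

*Proof.* Choose $G$ with $\|x\|_G\le\varphi(x)\le\sqrt n\|x\|_G$ for all $x$, and let $x_0=\operatorname{proj}^G_{\mathcal L}(0)$. Then $\|x_0\|_G\le\varphi^*\le\varphi(x_0)\le\sqrt n\|x_0\|_G$.

By [16, Lemma 16 and Section 5.4], for any $R,\beta>0$ the smoothing method returns a point $x\in\mathcal L$ after $O(1+\sqrt n/\beta)$ steps, and $\varphi(x)\le\varphi^*+\beta R$ if $R\ge\varphi^*$. A step makes two $G$-projections onto the intersection of $\mathcal L$ with a $G$-ball centered at $x_0$. Each is one query followed by a contraction towards $x_0$. Run the method with $\beta=\delta/2$ and $R=2^j\|x_0\|_G$ for $0\le j\le\lceil\log_2\sqrt n\rceil$, and keep the best point. This proves the first bound.

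For the second, equip the known body $\{(x,\tau):\varphi(x)\le\tau\le3\varphi(x_0)\}$ with the universal barrier, whose parameter is $O(n)$ [13], and minimize $\tau$ subject to $x\in\mathcal L$. The feasible set has symmetry at least $1/5$ about $(x_0,2\varphi(x_0))$. Started there, the barrier method reduces the error to an $\epsilon$-fraction of the range of $\tau$ in $O(\sqrt n\ln(n/\epsilon))$ Newton steps [15, Section 2.4]. This range is at most $3\sqrt n\,\varphi^*$. After $\tau$ is eliminated, each Newton system is one query. ∎

## 3. Answering one query

In this section the unknown is a *linear* subspace $\mathcal M$ of $\mathbf R^F$.

### 3.1. Fixing the answer

The answer to any query can be fixed by declaring one vector to lie in $\mathcal M$ and another to be orthogonal to it. The next lemma shows that we may prescribe the sum of these two vectors.

**Lemma 5.** *Let $(G,z)$ be a query with $z\ne0$, let $\gamma>0$, and put*

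$$P=\gamma(\gamma I+G)^{-1},\qquad s=(I-P)z.$$

*For every $d\neq0$ there is $\theta>0$ such that the vectors $u=Pd+\theta s$ and $v=d-u$ are orthogonal. They satisfy*

$$\|u-d/2\|=\|d\|/2,\qquad \|\theta s\|\le\|d\|. \tag{3.1}$$

*Moreover, $\operatorname{proj}^G_{\mathcal M}(z)=u/\theta$ whenever $u\in\mathcal M$ and $v\perp\mathcal M$.*

*Proof.* We have $0\prec P\prec I$. Hence $\langle u,v\rangle$ is a quadratic in $\theta$ that is positive at zero and has leading coefficient $-\|s\|^2<0$. Let $\theta$ be its positive root. The first relation in (3.1) restates $u\perp v$. The second follows from it because $\|Pd-d/2\|\le\|d\|/2$.

The identity $\gamma G^{-1}(I-P)=P$ gives $u-\gamma G^{-1}v=\theta z$. Thus $G(z-u/\theta)$ is a multiple of $v$, which is the optimality condition for the projection. ∎

### 3.2. Choosing pivots

Let $m$ be even and let $h$ be a power of two. A *block* is a set of $mh$ coordinates, divided into $m$ *cells* of size $h$. In each cell we fix two orthonormal bases. The first consists of the coordinate vectors, called *spikes*. The second consists of the normalized columns of a Hadamard matrix, called *flat vectors*; their entries in the cell are $\pm h^{-1/2}$. Some of these basis vectors will be *marked*, which forbids their use.

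**Lemma 6.** *Let $h\ge2^{12}m^3$, and let $H\subset F$ be a block with at most $h/12$ marked vectors. For every query $(G,z)$ there are a partition of the cells of $H$ into halves $C^+,C^-$ and random vectors $u$, $v$ and $d_c$ (one for each cell $c$) with the following properties.*

1. *We have $u\perp v$, and the answer to the query is the same for all $\mathcal M$ with $u\in\mathcal M$ and $v\perp\mathcal M$.*
2. *For $c\in C^+$, the vector $d_c$ is an unmarked spike of cell $c$ and $\langle u,d_c\rangle\ge1/8$. For $c\in C^-$, it is an unmarked flat vector of cell $c$ and $\langle v,d_c\rangle\ge1/8$.*
3. *We have $u_{F\setminus H}=-v_{F\setminus H}$, and this vector has Euclidean norm at most $\sqrt m/2$.*
4. *For every fixed vector $w$, $\ \mathbb E\max_c|\langle w,d_c\rangle|\le3\|w_H\|/\sqrt h$.*

*Proof.* If $z=0$, the answer is always zero, and we may replace $z$ by any nonzero vector. So assume $z\ne0$.

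For each cell, the mean of the diagonal entries of $P=\gamma(\gamma I+G)^{-1}$ over that cell increases continuously from 0 to 1 as $\gamma$ runs through $(0,\infty)$. Take $\gamma$ to be a median of the $m$ values at which these means equal $1/2$. The cells then split into a half $C^+$ with mean at least $1/2$ and a half $C^-$ with mean at most $1/2$.

For $c\in C^+$, the numbers $\langle Pe,e\rangle$, with $e$ a spike of $c$, lie in $[0,1]$ and have mean at least $1/2$. So at least $h/3$ of them are at least $1/4$. Since the trace does not depend on the basis, for $c\in C^-$ at least $h/3$ flat vectors $e$ satisfy $\langle(I-P)e,e\rangle\ge1/4$. After the marked vectors are removed, at least $h/4$ candidates remain in each cell. Draw $d_c$ uniformly among them, independently for different cells. Then every fixed $w$ satisfies

$$\mathbb E\sum_c\langle w,d_c\rangle^2\le\tfrac4h\|w_H\|^2. \tag{3.2}$$

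Apply Lemma 5 with $d=\sum_cd_c$, so that $\|d\|=\sqrt m$. This gives properties 1 and 3. By (3.1), the differences between $\langle u,d_c\rangle$ and $\langle Pd_c,d_c\rangle$, and between $\langle v,d_c\rangle$ and $\langle(I-P)d_c,d_c\rangle$, are bounded in absolute value by

$$\varepsilon_c=|\langle P(d-d_c),d_c\rangle|+\sqrt m\,|\langle s/\|s\|,d_c\rangle|.$$

The vectors $P(d-d_c)$ and $s$ are independent of $d_c$, so (3.2) yields $\mathbb E\,\varepsilon_c\le4\sqrt{m/h}$. The probability that some $\varepsilon_c$ exceeds $1/8$ is therefore at most $32m\sqrt{m/h}\le1/2$.

Condition on the complementary event. Property 2 then holds surely. The bound (3.2) at most doubles, which gives property 4. ∎

### 3.3. Eliminating a block

After answering a query we remove the block, leaving a problem of the same type on the remaining coordinates. Let $H^\pm$ be the union of the cells in $C^\pm$, and let $F'=F\setminus H$. For a linear subspace $\mathcal M'\subseteq\mathbf R^{F'}$ define

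$$\operatorname{ext}(\mathcal M')=\mathbf Ru+\big\{\xi+\xi^-:\ \xi\in\mathcal M',\ \xi^-\in\mathbf R^{H^-},\ \langle v,\xi+\xi^-\rangle=0\big\}. \tag{3.3}$$

**Lemma 7.** *Let $u,v$ be as in Lemma 6, and let $\mathcal M=\operatorname{ext}(\mathcal M')$.*

1. *We have $u\in\mathcal M$ and $v\perp\mathcal M$.*
2. *If $\eta\in\mathbf R^{F'}$ is orthogonal to $\mathcal M'$, $\eta^+\in\mathbf R^{H^+}$, and $\langle u,\eta+\eta^+\rangle=0$, then $\eta+\eta^+\perp\mathcal M$.*
3. *We have $\mathcal M=\pi^{-1}(\mathcal M')$, where $\pi$ is a linear map from a subspace of $\mathbf R^F$ onto $\mathbf R^{F'}$ that does not depend on $\mathcal M'$.*
4. *Any query to $\mathcal M$ can be answered using one query to $\mathcal M'$, by a rule that does not depend on $\mathcal M'$.*

*Proof.* Parts 1 and 2 follow from (3.3), since $u\perp v$ and the sets $F',H^-,H^+$ are disjoint.

As $u_{H^+}\ne0$, each element of $\operatorname{ext}(\mathbf R^{F'})$ has a unique representation $\tau u+\xi+\xi^-$. Let $\pi$ send it to $\xi$. This map is onto because $v_{H^-}\ne0$, and part 3 follows.

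For part 4, the function $\xi\mapsto\min\{\|x-z\|_G^2:\pi x=\xi\}$ is a strictly convex quadratic on $\mathbf R^{F'}$. One query minimizes it over $\mathcal M'$. The minimizing $x$ in the corresponding fiber is $\operatorname{proj}^G_{\mathcal M}(z)$. ∎

## 4. The hard norm

Let $\kappa$ be an integer exceeding a sufficiently large absolute constant $\kappa_0$, and set

$$k=2^\kappa,\qquad L=\kappa^2,\qquad N=k^L=2^{\kappa^3},\qquad M=8\kappa^5,\qquad m=M^L. \tag{4.1}$$

Note that $\ln m=O(\kappa^2\ln\kappa)$, so that $m=N^{o(1)}$.

### 4.1. Labelings and addresses

Take the complete $k$-ary tree of depth $L$ and number its leaves $t=1,\dots,N$ from left to right. The *path* of a node consists of that node and all its ancestors other than the root.

A *labeling* $\omega$ assigns a subset $\omega(\nu)\subseteq[M]$ to each node $\nu$ other than the root. Two labelings *separate* a node if they differ at every node of its path. The *history* of a node is the list of labels of all left siblings of the nodes on its path. A given node has at most $2^{kLM}$ possible histories.

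Each node $\nu$ of depth greater than $\kappa$ will have a function $f_\nu$ with values in $[k]$. Its argument is a history of the ancestor lying $\kappa$ levels above $\nu$. Its value under a labeling is the *tag* of $\nu$. The *address* of a leaf is the list of tags on its path, an element of $[k]^{L-\kappa}$.

The delay of $\kappa$ levels is essential. Labelings can be chosen so that some tags collide, but the descendants of a collision must share their histories for $\kappa$ more levels before they can be manipulated independently.

**Lemma 8.** *The functions $f_\nu$ can be chosen so that, for any two labelings, at most $m$ leaves are separated and have the same address under both.*

*Proof.* We first secure the following property.

$(*)$ Let $\sigma$ be a node of depth between 1 and $L-\kappa$, let $g\ne g'$ be two histories of $\sigma$, and let $S$ be a set of nodes $\kappa-1$ levels below $\sigma$. Then at most $\kappa^2|S|+k^2$ children $\nu$ of members of $S$ satisfy $f_\nu(g)=f_\nu(g')$.

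Choose all values of all the functions independently and uniformly. For fixed $\sigma,g,g',S$, the number $Z$ of such children is binomial with parameters $k|S|$ and $1/k$, so $\mathbb E\,2^Z\le e^{|S|}$. By Markov's inequality, the bound fails with probability at most $2^{-k^2}(e2^{-\kappa^2})^{|S|}$. The sum of these probabilities over all $S$ is

$$2^{-k^2}\big(1+e2^{-\kappa^2}\big)^{k^{\kappa-1}}\le2^{-k^2}e^{e/k}\le2^{1-k^2}.$$

There are at most $N2^{2kLM}$ triples $(\sigma,g,g')$. For large $\kappa$ we have $k^2>1+\kappa^3+2kLM$, so some choice of the functions satisfies $(*)$.

Now fix two labelings. Call a node *live* if it is separated and all tags on its path agree. Let $A_j$ be the number of live nodes of depth $j$. For $j\le\kappa$ we have $A_j\le k^\kappa$.

Among the separated nodes of a given depth, only the leftmost can have the same history under both labelings. Indeed, let $\sigma$ be separated and lie to the left of a node $\sigma'$ of the same depth. Where their paths diverge, a node on the path of $\sigma$ is a left sibling of a node on the path of $\sigma'$. Its two labels differ, and they belong to the two histories of $\sigma'$.

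Let $j>\kappa$, and group the live nodes of depth $j$ by their ancestor $\sigma$ of depth $j-\kappa$, which is also live. At most one such $\sigma$ has equal histories, and it contributes at most $k^\kappa$ nodes. For each other $\sigma$, apply $(*)$ with $S$ the set of its live descendants of depth $j-1$. Summing gives

$$A_j\le k^\kappa+\kappa^2A_{j-1}+k^2A_{j-\kappa}.$$

Since $k^2=4^\kappa\le(3\kappa^2)^\kappa/3$, induction yields $A_j\le k^\kappa(3\kappa^2)^j$. Hence $A_L\le(6\kappa^2)^L\le m$. ∎

### 4.2. Definition of the norm

Fix functions as in Lemma 8 and a number $\alpha\ge1$. Let $h$ be the power of two with

$$2^{14}m^4\alpha^2\le h<2^{15}m^4\alpha^2. \tag{4.2}$$

We use one coordinate named 0, with unit vector $e_0$, and one block for each pair consisting of a leaf and an element of $[k]^{L-\kappa}$. These blocks are disjoint, and the total number of coordinates is

$$1+Nk^{L-\kappa}mh\le2^{15}N^2m^5\alpha^2. \tag{4.3}$$

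The cells of each block are indexed by $[M]^L$.

Let $H(t,\omega)$ be the block given by the leaf $t$ and its address under $\omega$. If $\nu_1,\dots,\nu_L$ is the path of $t$, define two sets of cells of this block by

$$\operatorname{In}(t,\omega)=\prod_{j=1}^L\omega(\nu_j),\qquad \operatorname{Out}(t,\omega)=\prod_{j=1}^L\big([M]\setminus\omega(\nu_j)\big).$$

A *transversal for $\omega$* is a set consisting of coordinate 0 and, for each leaf $t$, at most one coordinate from the cells $\operatorname{Out}(t,\omega)$ of $H(t,\omega)$.

Let $\varphi$ be given by (2.1), where $\mathcal A$ consists of all singletons and all transversals for all labelings. We allow $\mathbf R^n$ to have further coordinates, and $\mathcal A$ to contain arbitrary additional sets made up of those further coordinates.

**Lemma 9.** *Let $\omega$ be a labeling, and let $x$ be supported on the cells $\operatorname{In}(t,\omega)$ of the blocks $H(t,\omega)$, $t\in[N]$. Then $\varphi(x)\le m\max_i|x^{(i)}|$.*

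*Proof.* Suppose that a transversal for $\omega'$ meets the support of $x$ in a block of leaf $t$. Then $t$ has the same address under $\omega$ and $\omega'$. Also, $\operatorname{In}(t,\omega)$ meets $\operatorname{Out}(t,\omega')$, which forces $\omega(\nu_j)\ne\omega'(\nu_j)$ for all $j$. By Lemma 8 this happens for at most $m$ leaves. Every other member of $\mathcal A$ meets the support at most once. ∎

## 5. The lower bound

### 5.1. The resisting oracle

Fix a projection method for the norm of Section 4.2. If it stops, we extend its run by arbitrary queries. The feasible set will be $\mathcal L=e_0+\mathcal M_0$, so a query to $\mathcal L$ is, after a shift, a query to $\mathcal M_0$.

Algorithm 1 expresses $\mathcal M_0$ in terms of subspaces $\mathcal M_t\subseteq\mathbf R^{F_t}$ and leaves the last of them, $\mathcal M_N$, undetermined. Its randomness serves only to prove that a successful run exists.

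---

**Algorithm 1 (Resist)** Resisting oracle.

1. Draw a labeling $\omega$ uniformly at random. Let $F_0$ be the set of all coordinates. No vector is marked.
2. **For** $t=1,\dots,N$, put $H=H(t,\omega)$ and proceed as follows.
   - If $H$ has more than $h/12$ marked vectors, *skip* $t$: set $F_t=F_{t-1}$, $\mathcal M_{t-1}=\mathcal M_t$ and $w_t=0$.
   - Otherwise *use* $t$:
     - Translate the next query into a query to $\mathcal M_{t-1}$ by repeated use of Lemma 7(4).
     - Draw $C_t^\pm$, $u_t$, $v_t$ and $d_{t,c}$ by Lemma 6, with fresh randomness.
     - Set $F_t=F_{t-1}\setminus H$ and $\mathcal M_{t-1}=\operatorname{ext}(\mathcal M_t)$, and answer the query.
     - Set $w_t=(u_t)_{F_t}$. Mark every spike or flat vector $e$ with $|\langle w_t,e\rangle|>1/m$.

---

By Lemmas 6(1) and 7(1), all answers are correct for every choice of $\mathcal M_N$.

Since $\|w_t\|^2\le m/4$, a used leaf marks at most $m^3/2\le h/12$ vectors. Each skipped leaf accounts for more than $h/12$ marked vectors in its own block. Hence at least half of the leaves are used, and **at least $N/2$ queries are answered**.

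### 5.2. Existence of a good run

For $t<r$, put $a_{tr}=\max_c|\langle w_t,d_{r,c}\rangle|$ if $r$ is used, and $a_{tr}=0$ otherwise.

**Lemma 10.** *With positive probability both of the following hold.*

1. *For every used $t$, the set $C_t^-$ meets $\operatorname{In}(t,\omega)$ and the set $C_t^+$ meets $\operatorname{Out}(t,\omega)$.*
2. *For every $t$, $\ \sum_{r>t}a_{tr}\le1/16$.*

*Proof.* Say that a node *precedes* $t$ if all leaves in its subtree are smaller than $t$. The address of $t$ depends only on labels of such nodes. Let $\mathcal F_t$ be generated by these labels and by the draws made at leaves $1,\dots,t$. The run through leaf $t$ is determined by $\mathcal F_t$. Given $\mathcal F_t$, all other labels are independent and uniform. These include the labels on the path of every leaf $r\ge t$.

*Step 1: meeting the halves.* Condition on $\mathcal F_t$, with $t$ used. The set $C_t^-$ has density $1/2$ in $[M]^L$.

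If a subset of $[M]^j$ has density at least $\beta\ge1/4$, then at least $M/(4L)$ values of the first coordinate give a slice of density at least $\beta-1/(4L)$. A uniformly random subset of $[M]$ misses all these values with probability at most $2^{-M/(4L)}=N^{-2}$.

Apply this observation successively to the $L$ labels on the path of $t$, passing to such a slice each time. The density never falls below $1/4$. Thus $C_t^-$ meets $\operatorname{In}(t,\omega)$ except with probability $LN^{-2}$. The same argument applies to $C_t^+$ and the complementary labels. So part 1 fails with probability at most $2L/N$.

*Step 2: future blocks cannot be guessed.* Put $b_{tr}=\|(w_t)_{H(r,\omega)}\|$ for $r>t$. Condition on $\mathcal F_t$, and let $q$ be the probability of the event

$$\mathcal E=\Big\{\sum_{r>t}b_{tr}>m\Big\}.$$

Let $\chi$ be the indicator vector, indexed by blocks, of $\{H(r,\omega):r>t\}$. The sum above is the inner product of $\chi$ with a fixed vector of norm at most $\sqrt m/2$. Therefore

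$$qm\le\tfrac{\sqrt m}2\,\big\|\mathbb E[\chi\mathbf 1_{\mathcal E}]\big\|.$$

Let $(\chi',\mathcal E')$ come from a second, independent completion of the labeling. There are at most $2N$ nodes. So, except with probability $2N2^{-M}$, the two completions differ at every node that does not precede $t$. In that case they separate all leaves $r>t$, and Lemma 8 gives $\langle\chi,\chi'\rangle\le m$. In all cases $\langle\chi,\chi'\rangle\le N$. Consequently

$$4mq^2\le\big\|\mathbb E[\chi\mathbf 1_{\mathcal E}]\big\|^2=\mathbb E\big[\langle\chi,\chi'\rangle\mathbf 1_{\mathcal E}\mathbf 1_{\mathcal E'}\big]\le mq^2+2N^22^{-M},$$

and $q\le N2^{-M/2}$.

*Step 3: future pivots cannot be guessed.* Pivots are unmarked, so $0\le ma_{tr}\le1$. Condition on the labels of the nodes preceding $r$ and on the draws before leaf $r$. This determines $b_{tr}$, and by Lemma 6(4) the conditional mean of $a_{tr}$ is at most $3b_{tr}/\sqrt h$. Since $e^x\le1+2x$ on $[0,1]$, the conditional mean of $\exp(m(a_{tr}-6b_{tr}/\sqrt h))$ is at most 1.

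The product of these factors over $r>t$ therefore has expectation at most 1. By Markov's inequality,

$$\sum_{r>t}a_{tr}\le\frac6{\sqrt h}\sum_{r>t}b_{tr}+\frac1{32}$$

except with probability $e^{-m/32}$. Outside $\mathcal E$, the right-hand side is at most $1/16$ by (4.2).

The total failure probability is at most $2L/N+N^22^{-M/2}+Ne^{-m/32}$. By (4.1), this is less than 1 for large $\kappa$. ∎

### 5.3. The main result

We now complete a good run in two different ways.

**Proposition 11.** *For the norm of Section 4.2 and any projection method, there are affine subspaces $\mathcal L_1,\mathcal L_2$, not containing the origin, that give the same answers to the first $N/2$ queries and satisfy $\varphi^*(\mathcal L_2)>\alpha\,\varphi^*(\mathcal L_1)$.*

*Proof.* Fix a run with the properties in Lemma 10. For each used $t$, choose a cell in $C_t^-\cap\operatorname{In}(t,\omega)$ and a cell in $C_t^+\cap\operatorname{Out}(t,\omega)$. Denote their pivots by $d_t^-$ and $d_t^+$. The first is a flat vector and the second is a spike.

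Start from $p_N=y_N=e_0$ and define backwards

$$p_{t-1}=p_t+\lambda_td_t^-,\qquad \lambda_t=-\frac{\langle v_t,p_t\rangle}{\langle v_t,d_t^-\rangle},$$

$$y_{t-1}=y_t+\mu_td_t^+,\qquad \mu_t=-\frac{\langle u_t,y_t\rangle}{\langle u_t,d_t^+\rangle}.$$

At a skipped leaf both vectors stay unchanged and $\lambda_t=\mu_t=0$. Then $p_t,y_t\in\mathbf R^{F_t}$. By (3.3) and Lemma 7(2),

$$p_N\in\mathcal M_N\ \Longrightarrow\ p_0\in\mathcal M_0,\qquad\qquad y_N\perp\mathcal M_N\ \Longrightarrow\ y_0\perp\mathcal M_0. \tag{5.1}$$

Parts 2 and 3 of Lemma 6 give

$$|\lambda_t|\le8|\langle w_t,p_t\rangle|\le8\Big(\frac{\sqrt m}2+\sum_{r>t}a_{tr}|\lambda_r|\Big),$$

and the same inequality holds for $\mu$. Backward induction with Lemma 10(2) yields

$$|\lambda_t|\le8\sqrt m,\qquad|\mu_t|\le8\sqrt m. \tag{5.2}$$

*A subspace with large optimal value.* Let $\mathcal L_2$ correspond to $\mathcal M_N=\{0\}$. By (5.1), every $x\in\mathcal L_2$ satisfies $\langle y_0,x\rangle=\langle y_0,e_0\rangle=1$. The support of $y_0$ is a transversal for $\omega$, so (5.2) gives $\langle y_0,x\rangle\le8\sqrt m\,\varphi(x)$. Hence

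$$\varphi^*(\mathcal L_2)\ge\frac1{8\sqrt m}. \tag{5.3}$$

In particular, $0\notin\mathcal L_2$.

*A subspace with small optimal value.* If $\mathcal M_N=\mathbf Re_0$, then $e_0-p_0$ is feasible by (5.1). This vector is supported as in Lemma 9, and its entries are at most $8\sqrt{m/h}$ in absolute value. By (4.2),

$$\varphi(e_0-p_0)\le\frac{8m^{3/2}}{\sqrt h}\le\frac1{16\alpha\sqrt m}. \tag{5.4}$$

It remains to keep the origin out of the feasible set. By Lemma 7(3), $\mathcal M_0=\Pi^{-1}(\mathcal M_N)$ for a fixed linear map $\Pi$ defined on a subspace of $\mathbf R^n$. Since $0\notin\mathcal L_2$, the vector $e_0$ is not in its kernel. So at most one line $\mathcal M_N$ gives $e_0\in\mathcal M_0$.

As $|F_N|\ge2$, we can avoid that line by taking $\mathcal M_N=\mathbf R\xi$ with $\xi$ arbitrarily close to $e_0$. Let $\mathcal L_1$ be the resulting feasible set. If the recursion is started from $p_N=\xi$, then $e_0-p_0\in\mathcal L_1$, and $p_0$ depends linearly on $\xi$. By (5.4) and continuity, we can arrange that $\varphi^*(\mathcal L_1)<1/(8\alpha\sqrt m)$. Comparison with (5.3) completes the proof. ∎

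*Proof of Theorem 2.* Let $J=\lceil\log_2n\rceil$, and select $J$ disjoint groups of $n'=\lfloor n/J\rfloor$ coordinates. In group $j$, carry out the construction of Section 4 with $\alpha=2^j$ and with the largest $\kappa>\kappa_0$ for which the right-hand side of (4.3) is at most $n'$, provided that such a $\kappa$ exists. Let $\mathcal A$ consist of all singletons and the transversals of all groups. The resulting norm does not depend on $\delta$, and Proposition 11 applies to each group in which the construction was made.

Given $\delta$, take the least $j$ with $\alpha=2^j\ge1+\delta$. If $j>J$, or if no suitable $\kappa$ exists for group $j$, then $\sqrt n/(1+\delta)=O(\sqrt{\ln n})$. For large $c_0$, the quantity (2.2) is then below 1. In this case the method makes no queries and the claim is trivial.

Otherwise, the maximality of $\kappa$ and (4.1) give

$$\kappa^3\le\log_2\frac{\sqrt{n'}}{\alpha}\le(\kappa+1)^3+O(\kappa^2\ln\kappa)=\kappa^3+O(\kappa^2\ln\kappa).$$

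Thus $\kappa\le(\log_2n)^{1/3}$. Since $\alpha<2(1+\delta)$, the number $N/2=2^{\kappa^3-1}$ is at least (2.2) for a suitable absolute constant $c_0$. Proposition 11 supplies $\mathcal L_1$ and $\mathcal L_2$.

The method returns the same point $x$ on both subspaces. If $x\in\mathcal L_2$, then $\varphi(x)\ge\varphi^*(\mathcal L_2)>(1+\delta)\varphi^*(\mathcal L_1)$. So $x$ cannot be a $\delta$-approximate solution for both. ∎

## 6. Complexity comparison

Table 1 lists the bounds for a fixed relative error.

**Table 1.** *Number of projections for deterministic methods, $\delta$ fixed*

| Norms | Metrics | Bound | Source |
|---|---|---|---|
| all | one | at most $O(\sqrt n\ln\ln n)$ | [16] |
| $\ell_1$ and $\ell_\infty$ | adaptive, diagonal | at most $\tilde O(n^{1/3})$ | [5] |
| worst case, even among sign-invariant norms | adaptive, arbitrary | at least $n^{1/2-o(1)}$ | Theorem 2 |

The resisting oracle chooses the subspace in response to the queries, so Theorem 2 gives no bound for randomized methods. It also does not cover methods that read the entries of a constraint matrix. The hard norm is obtained by a probabilistic argument, and we make no claim that it can be evaluated in polynomial time. Whether the factor $n^{o(1)}$ can be reduced to a power of $\ln n$ remains open.
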